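\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Condition numbers of sparse dual frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
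A frame of $m$ vectors in $\R^n$ always has a dual with at most $n^2$ non-zero entries, and it has a tight dual once $m\ge 2n-1$. We ask how many entries are needed for a dual whose condition number is bounded independently of the frame. For $n\ge2$ and $m\ge(2+\varepsilon)n$, the best condition number that can be guaranteed is infinite with $n^2+n-2$ entries, of order $n$ with $n^2+n-1$ entries, and bounded with $n^2+n$ entries, where the constants depend only on $\varepsilon$. We also prove lower bounds in terms of the redundancy. With $n^2+n$ entries, $m\ge 2n$ and $n\to\infty$, the guarantee stays bounded if and only if $m/n$ stays away from two, and it tends to one if and only if $m/n\to\infty$. The last obstruction occurs for Gaussian frames and persists when $o(n^2)$ further entries are allowed.
\end{abstract}

\section{Introduction}

A redundant frame has infinitely many duals, each of which recovers a signal exactly from its frame coefficients. When the frame is dictated by a measurement device, the dual is the only part of the system left to design. Two natural aims are sparsity, which makes reconstruction cheap, and a small ratio of frame bounds, which makes noise affect all directions of the signal space about equally. We call this ratio the \emph{condition number} of the dual.

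Krahmer, Kutyniok and Lemvig \cite{KKL} analyzed the two aims separately. They showed that a frame of $m$ vectors in dimension $n$ has a dual with at most $n^2$ non-zero entries, and that a generic frame has no sparser one. They also described the spectra of all duals, extending work of Massey, Ruiz and Stojanoff \cite{MRS}. In particular, if $m\ge2n-1$, then every frame has a tight dual, however ill-conditioned the frame is. Applied to a spanning subset of $2n-1$ vectors, this gives a tight dual with at most $2n^2-n$ entries.

Later work on the stability of sparse duals has mostly compared them with the canonical dual. Sparse duals can be computed by $\ell_1$-minimization \cite{LLM}, and Dokmani\'c and Gribonval \cite{DG} determined the Frobenius norm of the resulting dual for Gaussian frames. Subset selection \cite{AB,BSS} gives duals supported on few frame vectors, with frame bounds controlled by those of the given frame. We are not aware of an earlier bound on the condition number of duals with $(1+o(1))n^2$ entries that is independent of the frame.

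In this paper we find the exact number of entries at which such a bound becomes possible. All frames are real, and $n\ge2$. Suppose that the redundancy $\rho=m/n$ exceeds two. We show that every frame has a dual with at most $n^2+n$ non-zero entries and condition number at most
\begin{equation}\label{eq:intro}
\left(\frac{\sqrt{\rho-1}+1}{\sqrt{\rho-1}-1}\right)^{2}.
\end{equation}
This is $9$ for $\rho=5$, and $1+O(\rho^{-1/2})$ for large $\rho$. The number $n^2+n$ cannot be lowered. With one entry less, the best guarantee is of order $n$ for fixed $\rho$, and with two entries less there is no finite guarantee (Theorem~\ref{thm:main}).

The bound \eqref{eq:intro} blows up as $\rho\to2$ and approaches one only as $\rho\to\infty$. We prove that both features are unavoidable. For $m\ge 2n-1$ there are frames whose duals with $n^2+n$ entries all have condition number at least of order $n/(m-2n+3)$. For $m=2n-1$, a bounded condition number can require an additional number of entries proportional to $n^2$, even when the given frame is tight. Finally, if $\rho\ge2$ and $n/\rho$ is large, then with high probability every dual of a Gaussian frame with at most $(1+c/\rho)n^2$ entries has condition number at least $1+\rho^{-C\rho}$, where $c$ and $C$ are absolute constants. These lower bounds locate the thresholds, but their rates do not match \eqref{eq:intro}; see Remarks~\ref{rem:gtz} and~\ref{rem:open}.

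Section~\ref{sec:setup} fixes notation and introduces a family of examples. Section~\ref{sec:threshold} determines the sparsity threshold. Section~\ref{sec:redundancy} contains the lower bounds in terms of the redundancy.

\section{Setup and first examples}\label{sec:setup}

\subsection{Duals, sparsity and condition numbers}

Let $m\ge n\ge2$, and put $r=m-n$ and $\rho=m/n$. A \emph{frame} is a matrix $\Phi\in\R^{n\times m}$ of rank $n$, whose columns are the frame vectors. If $\sigma_1\ge\dots\ge\sigma_n>0$ are its singular values, its optimal \emph{frame bounds} are $A=\sigma_n^2$ and $B=\sigma_1^2$, and its \emph{condition number} is $\kappa(\Phi)=B/A$. For any matrix of full rank, $\kappa$ likewise denotes the squared ratio of the extreme singular values. A frame is \emph{tight} if $\kappa(\Phi)=1$, and \emph{Parseval} if $\Phi\Phi^*=I$.

A frame $\Psi\in\R^{n\times m}$ is a \emph{dual} of $\Phi$ if $\Phi\Psi^*=I$. Writing $\Psi^*=[y_1,\dots,y_n]$, this means
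\[
\Phi y_j=e_j,\qquad j=1,\dots,n.
\]
The \emph{canonical dual} is $(\Phi\Phi^*)^{-1}\Phi$. The other duals arise by adding vectors of $\ker\Phi$ to its rows.

We write $\norm{M}_0$ for the number of non-zero entries of a matrix, $\norm{M}$ for its operator norm and $\norm{M}_F$ for its Frobenius norm. The submatrices $M_T$ and $M^T$ consist of the columns and of the rows indexed by a set $T$, respectively; transposes are always written $M^*$. The all-ones vector is $\one$, and $\preceq$ is the order on symmetric matrices.

\begin{definition}
The best condition number that can be guaranteed with $N$ entries is
\[
\cK(n,m,N)=\sup_{\Phi}\ \inf\{\kappa(\Psi):\Phi\Psi^*=I,\ \norm{\Psi}_0\le N\},
\]
where $\Phi$ ranges over all frames in $\R^{n\times m}$ and $\inf\emptyset=\infty$.
\end{definition}

\subsection{Frames built from one basis}

Several of our lower bounds use frames whose duals can be read off directly.

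\begin{example}\label{ex:basis}
Let $X\in\R^{n\times n}$ be invertible and without zero entries, and let $b_1,\dots,b_n$ be the columns of $(X^*)^{-1}$.
\begin{compactenum}[(a)]
\item The duals of $[b_1,\dots,b_n,0,\dots,0]$ are the matrices $[X,W]$ with $W\in\R^{n\times r}$ arbitrary. Such a dual has $n^2+\norm{W}_0$ non-zero entries.
\item Suppose that each column of $\Phi$ is one of the $b_i$, and that each $b_i$ occurs. Then $\Psi$ is a dual if and only if, for every $i$, the columns of $\Psi$ at the positions of $b_i$ add up to the $i$th column of $X$.
\end{compactenum}
\end{example}

\section{The sparsity threshold}\label{sec:threshold}

We first allow constants that depend on $n$ and $m$, and then remove this dependence.

\subsection{When a uniform bound exists}

By \cite[Theorem~4.6]{KKL}, each redundant frame vector allows a dual to compensate for one large singular value of the frame. In the worst case, each such compensation also costs exactly one entry beyond $n^2$.

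\begin{proposition}\label{prop:one}
Let $0\le k\le\min\{r,n-1\}$ and $\sigma_1\ge\dots\ge\sigma_n>0$.
\begin{compactenum}[(i)]
\item Every frame with these singular values has a dual $\Psi$ with $\norm{\Psi}_0\le n^2+k$ and $\kappa(\Psi)\le C_{n,m}(\sigma_{k+1}/\sigma_n)^2$, where $C_{n,m}$ depends only on $n$ and $m$.
\item For some frame with these singular values, every dual with $\norm{\Psi}_0\le n^2+k$ satisfies $\kappa(\Psi)\ge(\sigma_{k+1}/\sigma_n)^2$. If $k=r$, this holds for all its duals.
\end{compactenum}
\end{proposition}

\begin{proof}
(i) Order the columns so that the first $n$ form a submatrix $\Phi_0$ of maximal absolute determinant. By Cramer's rule, $\Phi=\Phi_0[I,F]$ with all entries of $F$ in $[-1,1]$. Hence $\Phi_0\Phi_0^*\preceq\Phi\Phi^*\preceq m^2\Phi_0\Phi_0^*$. The singular values $s_1\ge\dots\ge s_n$ of $X=(\Phi_0^*)^{-1}$ therefore satisfy $s_1\le m/\sigma_n$ and $s_{n-k}\ge1/\sigma_{k+1}$.

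The principal minors of $XX^*$ of order $n-k$ sum to at least $s_1^2\cdots s_{n-k}^2$. So some $n-k$ rows of $X$ form a matrix $X'$ with $\det(X'X'^*)\ge2^{-n}s_1^2\cdots s_{n-k}^2$. Since the $i$th singular value of $X'$ is at most $s_i$, its smallest one is at least $2^{-n/2}s_{n-k}$.

Let $X''$ consist of the other $k$ rows, and let $F'$ consist of the first $k$ columns of $F$. The rows of $[-F'^*,I_k,0]$ lie in $\ker\Phi$. Add $s_1$ times these rows to the rows $[X'',0]$ of the dual $[X,0]$. Up to the order of the rows and to zero columns, the new dual is
\[
\begin{bmatrix}X'&0\\ X''-s_1F'^*&s_1I_k\end{bmatrix}
=\begin{bmatrix}X'&0\\0&s_1I_k\end{bmatrix}
\begin{bmatrix}I_n&0\\ X''/s_1-F'^*&I_k\end{bmatrix}.
\]
It has at most $n^2+k$ non-zero entries. The last factor and its inverse have norm at most $n+2$, so we may take $C_{n,m}=2^nm^2(n+2)^4$.

(ii) Use Example~\ref{ex:basis}(a) with $X=\diag(1/\sigma_i)\,O$, where $O$ is orthogonal and has no zero entries. In both cases $W$ has rank at most $k$. By Weyl's inequalities, the largest eigenvalue of $\Psi\Psi^*=XX^*+WW^*$ is at least $\sigma_n^{-2}$ and the smallest is at most $\sigma_{k+1}^{-2}$.
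\end{proof}

\begin{corollary}\label{cor:finite}
$\cK(n,m,N)$ is finite if and only if $m\ge2n-1$ and $N\ge n^2+n-1$.
\end{corollary}

\begin{proof}
If both conditions hold, apply part (i) with $k=n-1$. Otherwise apply part (ii) with $k=\min\{r,n-2\}$ and let $\sigma_n\to0$.
\end{proof}

\subsection{Well-conditioned families of sparse null vectors}

The null vectors in the preceding proof all use the same $n$ frame vectors. Such families are standard in the construction of sparse null space bases \cite{CP}. To get bounds independent of the dimension, we let each row of the dual use its own $n+1$ frame vectors. The next lemma shows that the corresponding null vectors are spread evenly over $\ker\Phi$. The distribution in it is volume sampling, and the Cauchy--Binet computation is of the kind used in \cite{AB,DW}.

\begin{lemma}\label{lem:null}
Let $\Phi$ be a frame with $r\ge2$ and lower frame bound $A$. There is a random set $T$ of $n+1$ indices such that $\Phi_T$ always has rank $n$ and the following hold.
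\begin{compactenum}[(i)]
\item A unit vector $c_T\in\ker\Phi$ supported in $T$ satisfies $\E\,c_Tc_T^*\preceq I/r$.
\item For each $j$, the solution $x_{T,j}$ of $\Phi x=e_j$ of least norm among those supported in $T$ satisfies $\E\,x_{T,j}x_{T,j}^*\preceq I/A$ and $\E\norm{x_{T,j}}^2\le(r+1)/A$.
\end{compactenum}
\end{lemma}

\begin{proof}
Let the columns of $E\in\R^{m\times r}$ be an orthonormal basis of $\ker\Phi$. For a set $Z$ of $r-1$ indices, define $w_Z\in\R^r$ by
\[
\ip{w_Z}{v}=\det\begin{bmatrix}E^Z\\ v^*\end{bmatrix},\qquad v\in\R^r.
\]
Then $E^Zw_Z=0$ and $\norm{w_Z}^2=\det(E^Z(E^Z)^*)$. By the Cauchy--Binet formula,
\[
\sum_Z\ip{w_Z}{v}^2=\det(E^*E+vv^*)-\det(E^*E)=\norm{v}^2 .
\]
Thus $\sum_Zw_Zw_Z^*=I_r$. Choose $Z$ with probability $\norm{w_Z}^2/r$, and let $T$ be its complement. Since $w_Z\ne0$, the matrix $E^Z$ has rank $r-1$. Hence the null vectors of $\Phi$ supported in $T$ form the line spanned by $c_T=Ew_Z/\norm{w_Z}$, and $\Phi_T$ has rank $n$. Moreover $\E\,c_Tc_T^*=EE^*/r$, which proves (i).

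For (ii), write the $j$th row of the canonical dual as $\sqrt a\,f^*$, where $\norm f=1$ and $a\le1/A$. The matrix $M=[E,f]$ has orthonormal columns, and the solutions of $\Phi x=e_j$ are the vectors $\sqrt a(f+E\zeta)$. Minimizing $\norm\zeta$ subject to $E^Z\zeta=-f^Z$ gives
\[
\norm{x_{T,j}}^2=a\bigl(1+(f^Z)^*(E^Z(E^Z)^*)^{-1}f^Z\bigr)=a\,\frac{\det(M^Z(M^Z)^*)}{\norm{w_Z}^2}.
\]
Let $v\in\R^{r+1}$, and let $d_Z$ be its distance from the row space of $M^Z$. Since $M^*x_{T,j}\in\ker M^Z$, we have $|\ip{x_{T,j}}{Mv}|\le\norm{x_{T,j}}\,d_Z$. Therefore
\[
\E\ip{x_{T,j}}{Mv}^2\le\frac ar\sum_Z\det(M^Z(M^Z)^*)\,d_Z^2 .
\]
The summand is the Gram determinant of $v$ and the rows of $M^Z$. So the sum is the difference between the $r$th elementary symmetric functions of the eigenvalues of $I_{r+1}+vv^*$ and of $I_{r+1}$. This difference is $r\norm v^2$. As $x_{T,j}$ lies in the range of $M$, we obtain $\E\,x_{T,j}x_{T,j}^*\preceq aMM^*$, and both claims follow.
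\end{proof}

We now select $n$ nearly orthogonal vectors. For real $D>n-1$, put
\[
\Gamma(D)=\left(\frac{\sqrt D+\sqrt{n-1}}{\sqrt D-\sqrt{n-1}}\right)^2 .
\]
The following lemma is a variant of Youssef's two-sided selection theorem \cite{You}, which combines the barrier arguments of \cite{BSS} and \cite{SS}. We need a prescribed first vector and a separate distribution at each step, so we include the proof.

\begin{lemma}\label{lem:barrier}
Let $D>n-1$, let $v_1\in\R^m$ be a unit vector, and let $\xi_2,\dots,\xi_n$ be finitely supported random unit vectors in $\R^m$ with $\E\,\xi_j\xi_j^*\preceq I/D$. Then there are values $v_j$ of $\xi_j$ and numbers $t_1,\dots,t_n>0$ such that $[t_1v_1,\dots,t_nv_n]$ has $n$ singular values in the open interval $(1,\sqrt{\Gamma(D)})$. In particular, every $t_j$ lies in this interval.
\end{lemma}

\begin{proof}
Put $\xi_1=v_1$, $\theta=\sqrt{(n-1)/D}$, $\alpha=(1-\theta)/\theta$, $\beta=(1+\theta)/\theta$, and
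\[
l_k=D(1-\theta)-k\alpha,\qquad u_k=D(1+\theta)+k\beta .
\]
Then $l_{n-1}=D(1-\theta)^2>0$ and $u_{n-1}=D(1+\theta)^2=\Gamma(D)\,l_{n-1}$.

For a positive semidefinite $H\in\R^{m\times m}$ with non-zero eigenvalues $\lambda_1,\dots,\lambda_k$, where $k\le n-1$, define
\[
\tau_H(f)=\tr f(H)+(D-m)f(0)=\sum_{i=1}^kf(\lambda_i)+(D-k)f(0).
\]
Let $P_H(z)$ be this quantity for $f(\lambda)=1/(z-\lambda)$. If $f(\lambda_i)\ge f(0)$ for all $i$, then $f(H)-f(0)I\succeq0$, and so
\begin{equation}\label{eq:avg}
\E\,\xi_j^*f(H)\xi_j\le\tau_H(f)/D\qquad(j\ge2).
\end{equation}
For $H=0$ this also holds for $j=1$.

For $k=0,\dots,n-1$ we construct $H_k=\sum_{j\le k}t_j^2v_jv_j^*$ of rank $k$, with non-zero eigenvalues in $(l_k,u_k)$, such that
\begin{equation}\label{eq:pot}
P_{H_k}(u_k)\le\frac1{1+\theta},\qquad P_{H_k}(l_k)\ge\frac1{1-\theta}.
\end{equation}
This holds for $H_0=0$. Let $k\le n-2$. Drop the index $k$, write $\tau=\tau_H$ and $P=P_H$, and put $l'=l-\alpha$ and $u'=u+\beta$. The numbers
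\begin{align*}
\Delta_u&=P(u)-P(u')=\beta\,\tau\bigl((u-\lambda)^{-1}(u'-\lambda)^{-1}\bigr),\\
\Delta_l&=P(l')-P(l)=\alpha\,\tau\bigl((l-\lambda)^{-1}(l'-\lambda)^{-1}\bigr)
\end{align*}
are sums of positive terms. Define
\[
U(\lambda)=\frac1{u'-\lambda}+\frac1{\Delta_u(u'-\lambda)^2},\qquad
L(\lambda)=\frac1{l'-\lambda}-\frac1{\Delta_l(l'-\lambda)^2}.
\]
Then $\tau(U)\le P(u)+1/\beta\le1$. To estimate $\tau(L)$, use
\[
\frac1{(l'-\lambda)^2}=\frac1{(l-\lambda)(l'-\lambda)}+\frac{\alpha}{(l-\lambda)(l'-\lambda)^2}.
\]
The last term is negative at each $\lambda_i$. With $w=D-k$ we have $w/l\ge P(l)\ge1/\alpha$, and therefore
\[
\tau\bigl((l'-\lambda)^{-2}\bigr)\le\frac{\Delta_l}\alpha+\frac{w\alpha}{l\,l'^2}
\le\frac{\Delta_l}\alpha+\Bigl(\frac{w\alpha}{l\,l'}\Bigr)^2\le\frac{\Delta_l}\alpha+\Delta_l^2 .
\]
It follows that $\tau(L)\ge P(l')-1/\alpha-\Delta_l=P(l)-1/\alpha\ge1$. Since $L(\lambda_i)<0$ for all $i$, this forces $L(0)>0$. So \eqref{eq:avg} applies to $U$ and to $-L$. Hence there are a value $v$ of $\xi_{k+1}$ and a number $t>0$ with
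\begin{equation}\label{eq:choice}
0<v^*U(H)v\le t^{-2}\le v^*L(H)v .
\end{equation}

Put $H'=H+t^2vv^*$ and $g(z)=t^{-2}-v^*(zI-H)^{-1}v$. By \eqref{eq:choice},
\begin{equation}\label{eq:g}
g(u')\ge\frac{v^*(u'I-H)^{-2}v}{\Delta_u}>0,\qquad
g(l')\le-\frac{v^*(l'I-H)^{-2}v}{\Delta_l}<0 .
\end{equation}
We have $\det(zI-H')=t^2g(z)\det(zI-H)$. By interlacing, the number of eigenvalues above $z$ is thus unchanged if $g(z)>0$, and it grows by one if $g(z)<0$. So $H'$ has rank $k+1$, and its non-zero eigenvalues lie in $(l',u')$. The Sherman--Morrison formula gives
\[
P_{H'}(z)=P(z)+\frac{v^*(zI-H)^{-2}v}{g(z)} .
\]
With \eqref{eq:g}, this yields $P_{H'}(u')\le P(u)$ and $P_{H'}(l')\ge P(l)$, which completes the induction.

For the last vector we keep $l=l_{n-1}$ and $u=u_{n-1}$ fixed, and take $H=H_{n-1}$. By \eqref{eq:avg} and \eqref{eq:pot}, some value $v$ of $\xi_n$ satisfies $0<v^*(uI-H)^{-1}v<v^*(lI-H)^{-1}v$. Choose $t^{-2}$ strictly between these two numbers. Then $g(u)>0>g(l)$, so $H+t^2vv^*$ has $n$ non-zero eigenvalues, all in $(l,u)$. Dividing every $t_j$ by $\sqrt l$ finishes the proof.
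\end{proof}

\subsection{Duals with $n^2+n$ entries}

We can now prove the main result. For $\rho>2$, the number $\Gamma(m-n)$ is at most the bound \eqref{eq:intro}.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $m\ge2n$ and $\Gamma=\Gamma(m-n)$.
\begin{compactenum}[(i)]
\item Every frame in $\R^{n\times m}$ has a dual $\Psi$ with at most $n+1$ non-zero entries in each row and $\kappa(\Psi)\le\Gamma$. In particular, $\cK(n,m,n^2+n)\le\Gamma$.
\item $n\le\cK(n,m,n^2+n-1)\le36\,\Gamma^2n$.
\item $\cK(n,m,N)=\infty$ for $N\le n^2+n-2$.
\end{compactenum}
\end{theorem}

\begin{proof}
(i) Apply Lemma~\ref{lem:barrier} with $D=r$, with every $\xi_j$ distributed as $c_T$, and with $v_1$ any value of $c_T$. We obtain sets $T_j$ and a matrix $Q=[t_1c_{T_1},\dots,t_nc_{T_n}]$ with $\kappa(Q)<\Gamma$. For $\Lambda>0$, the vector $y_j=x_{T_j,j}+\Lambda t_jc_{T_j}$ is supported in $T_j$ and solves $\Phi y_j=e_j$. The resulting dual satisfies $\Psi^*/\Lambda\to Q$ as $\Lambda\to\infty$, so $\kappa(\Psi)<\Gamma$ for large $\Lambda$.

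(ii) Let $R$ be the largest of the numbers $\norm{\Phi_S^{-1}e_j}$, over all $j$ and all $S$ for which $\Phi_S$ is invertible. After relabeling, it is attained for $j=1$. Thus $\Phi y_1=e_1$ has a solution of norm $R$ with at most $n$ non-zero entries. Every value of $T$ contains such a set $S$, so $\norm{x_{T,j}}\le R$ for all $T$ and $j$.

Apply Lemma~\ref{lem:barrier} as before, but with $v_1=y_1/R$, and let $Q=[t_1v_1,\dots,t_nv_n]$. Define $y_2,\dots,y_n$ as in (i), with $\Lambda=2\sqrt n\,R$. This dual has at most $n^2+n-1$ non-zero entries, and
\[
\Psi^*=\bigl(Q+\Lambda^{-1}[0,x_{T_2,2},\dots,x_{T_n,n}]\bigr)\,\diag(R/t_1,\Lambda,\dots,\Lambda).
\]
The perturbation of $Q$ has norm at most $1/2$, so the first factor has condition number at most $(2\sqrt\Gamma+1)^2\le9\Gamma$. That of the second is $4nt_1^2\le4n\Gamma$. This proves the upper bound.

For the lower bound, use Example~\ref{ex:basis}(a) with $X=\one\one^*+\eta I$ and $\eta>0$. If $\norm{W}_0\le n-1$, then $W$ has a zero row. The corresponding row of $\Psi=[X,W]$ has squared norm $n+2\eta+\eta^2$, which bounds the lower frame bound of $\Psi$ from above. The upper frame bound is at least $\norm X^2\ge n^2$. Now let $\eta\to0$.

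Part (iii) is contained in Corollary~\ref{cor:finite}.
\end{proof}

\begin{remark}
The lower bounds are not caused by the zero vectors in Example~\ref{ex:basis}(a).

For (ii), take the same $X$ in Example~\ref{ex:basis}(b), and repeat each $b_i$ at most $\lceil\rho\rceil$ times. This is an equal-norm frame. A dual with fewer than $n^2+n$ entries has a row with exactly $n$ entries, which again has squared norm $n+2\eta+\eta^2$. Since $\norm\Psi^2\ge\norm X^2/\lceil\rho\rceil$, we get the lower bound $n/\lceil\rho\rceil$ as $\eta\to0$.

For (iii), take $\diag(\eta,1,\dots,1)\Phi_0$ with $\Phi_0$ generic. Every row of a dual has at least $n$ non-zero entries. If $\norm\Psi_0\le n^2+n-2$, then some row other than the first has exactly $n$, and so belongs to a finite set independent of $\eta$. The first row has norm at least $1/(\eta\norm{\Phi_0})$, so $\kappa(\Psi)\to\infty$ as $\eta\to0$.
\end{remark}

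The proof of part (i) gives no control on the size of the frame bounds. A small change does, at the price of a larger constant.

\begin{proposition}\label{prop:size}
Let $m\ge 2n$, and let $0<p<1$ be such that $D=r(1-p)/(1+p)>n-1$. Every frame with lower frame bound $A$ has a dual with at most $n+1$ non-zero entries in each row whose frame bounds lie between $R^2/\Gamma(D)$ and $R^2\,\Gamma(D)$, where $R^2=(r+1)/(pA)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:null}(ii) and Markov's inequality, $\norm{x_{T,j}}\le R$ with probability at least $1-p$. Condition on this event and put
\[
\xi_j=R^{-1}\Bigl(x_{T,j}\pm\sqrt{R^2-\norm{x_{T,j}}^2}\;c_T\Bigr),
\]
with an independent uniform sign. This is a unit vector, since $x_{T,j}\perp c_T$ by minimality. By Lemma~\ref{lem:null},
\[
\E\,\xi_j\xi_j^*\preceq\frac1{1-p}\Bigl(\frac1{AR^2}+\frac1r\Bigr)I\preceq\frac ID .
\]
Apply Lemma~\ref{lem:barrier} with $v_1$ any value of $\xi_1$. Since $1<t_j<\sqrt{\Gamma(D)}$, the singular values of $[v_1,\dots,v_n]$ lie between $\Gamma(D)^{-1/2}$ and $\Gamma(D)^{1/2}$. Take $y_j=Rv_j$.
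\end{proof}

For $\rho\ge2+\varepsilon$ we can choose $p$ depending only on $\varepsilon$, and both frame bounds are then of order $m/A$. Remark~\ref{rem:size} shows that this order cannot be reduced.

\section{Lower bounds in terms of the redundancy}\label{sec:redundancy}

Without a sparsity constraint, nothing changes once $m$ reaches $2n-1$, since the optimal condition number is then one. For sparse duals the redundancy continues to matter.

\subsection{Redundancy close to two}

The first bound comes from a frame whose sparse duals are forced to contain the incidence matrix of a large weighted tree.

\begin{theorem}\label{thm:tree}
For $m\ge2n-1$ and every integer $s\ge0$,
\[
\cK(n,m,n^2+n+s)\ge\frac{m-n+1}{2(m-2n+s+3)} .
\]
\end{theorem}

\begin{proof}
In Example~\ref{ex:basis}(b), take $X=e_1e_1^*+\eta(I+\one\one^*)$ with $\eta>0$. Let $\Phi_\eta$ consist of $r+1$ copies of $b_1$, followed by $b_2,\dots,b_n$. Its duals are the matrices $[Y_\eta,X']$, where $X'$ consists of the last $n-1$ columns of $X$ and $Y_\eta\one$ is the first column of $X$. Each dual has norm at least $(r+1)^{-1/2}$.

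Let $\kappa_0>\cK(n,m,n^2+n+s)$. For every $\eta$, choose a dual with condition number at most $\kappa_0$ and at most $n^2+n+s$ entries, so that $\norm{Y_\eta}_0\le2n+s$. Divide it by its norm and let $\eta\to0$ along a convergent subsequence. The limit has the form $[Y,0]$, where $Y\in\R^{n\times(r+1)}$ has rank $n$, $\kappa(Y)\le\kappa_0$ and $\norm Y_0\le2n+s$. All rows of $Y$ except possibly the first have sum zero.

The first row has at least one non-zero entry and the others have at least two. So at least $n-s-2$ of the others have exactly two, and are multiples of vectors $e_a-e_b$. These rows are linearly independent, so they are the edges of a forest on $r+1$ vertices. The forest has at most $m-2n+s+3$ components. One of them has
\[
q\ge\frac{m-n+1}{m-2n+s+3}
\]
vertices. It remains to show that $\kappa_0\ge q/2$, and we may assume $q\ge2$.

Let $Y'$ consist of the rows and columns of $Y$ that belong to this tree. The kernel of $Y'$ is spanned by $\one$. By interlacing, the extreme eigenvalues $\lambda_-\le\lambda_+$ of $Y'Y'^*$ satisfy $\lambda_+/\lambda_-\le\kappa_0$. For a set $S$ of vertices with indicator vector $\one_S$,
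\[
\lambda_-|S|\bigl(1-|S|/q\bigr)\le\norm{Y'\one_S}^2\le\lambda_+|S|\bigl(1-|S|/q\bigr).
\]
Every tree has a vertex $v$ whose removal leaves components $S_i$ with at most $q/2$ vertices each. The only edge leaving $S_i$ ends in $v$. Hence
\[
\lambda_-\frac{q-1}2\le\sum_i\norm{Y'\one_{S_i}}^2=\norm{Y'\one_{\{v\}}}^2\le\lambda_+\frac{q-1}q ,
\]
and $\kappa_0\ge q/2$ follows.
\end{proof}

\begin{remark}\label{rem:size}
The same frames show that Proposition~\ref{prop:size} has the right order. Fix $\kappa_0$, let $\eta$ be small, and consider a dual of $\Phi_\eta$ with at most $n^2+n$ entries and condition number at most $\kappa_0$. No row can have norm $O(\eta)$, so rows $2,\dots,n$ of $Y_\eta$ have at least two non-zero entries each. The first row then has at most two, and its squared norm is at least $1/2$. The lower frame bound $A$ of $\Phi_\eta$ tends to $r+1$. Thus the upper frame bound of the dual is at least $(m-n)/(2A)$.
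\end{remark}

\begin{remark}\label{rem:gtz}
For $m=2n$, Theorems~\ref{thm:main} and~\ref{thm:tree} give
\[
(n+1)/6\le\cK(n,2n,n^2+n)\le16n^2 .
\]
The lower bound has the right order unless a conjecture of Goreinov, Tyrtyshnikov and Zamarashkin \cite{GTZ} fails; see \cite{SP,Sun} for its status. The conjecture states that every real Parseval frame contains a basis $\Phi_S$ with $\norm{\Phi_S^{-1}}^2\le m$. Every frame has the same kernel as a Parseval frame $\Phi_S[I,F]$, and the conjecture would give $I+FF^*\preceq mI$. The rows of $[-F^*,I]$ would then be null vectors with at most $n+1$ non-zero entries and with Gram matrix between $I$ and $mI$. The proof of Theorem~\ref{thm:main}(i) would yield $\cK(n,m,n^2+n)\le m$ for all $m\ge2n$.
\end{remark}

For $m=2n-1$, the least number of vectors that guarantees a tight dual, a lower bound survives many more entries. It even holds for tight frames.

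\begin{theorem}\label{thm:critical}
Let $m=2n-1$ and $s\ge n$. There is a Parseval frame in $\R^{n\times m}$ all of whose duals with $\norm\Psi_0\le n^2+s$ satisfy $\kappa(\Psi)\ge n^2/(256s)$.
\end{theorem}

\begin{proof}
We may assume $s<n^2/256$. Choose powers of two $k$ and $M$ with $8s/n\le k<16s/n$ and $n/2<M\le n$. Then $k$ divides $M$, and $M-k\ge n/4$. Split $\{1,\dots,M\}$ into $k$ consecutive blocks of equal length. In the orthogonal Walsh--Hadamard matrix of order $M$, there are $k$ rows that span the vectors constant on each block. Let $H$ consist of the other $M-k$ rows, and put
\[
\Phi=O\begin{bmatrix}H&0&0\\0&I_{n-M+k}&0\end{bmatrix}\in\R^{n\times m},
\]
where $O$ is a generic orthogonal matrix close to $I$. Then $\Phi$ is Parseval, no $e_j$ lies in a proper subspace spanned by frame vectors, and all entries in the upper left $(M-k)\times M$ corner of $\Phi$ have square at least $1/(2M)$.

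Let $\Psi=\Phi+W$ be a dual with at most $n^2+s$ entries. The rows of $W$ lie in $\ker\Phi$, so they are constant on each block. The frame vectors in the support of a row of $\Psi$ span $\R^n$, so no non-zero vector in the row space of $\Phi$ vanishes on that support. The row space contains $e_a-e_b$ for $a,b$ in the same block, and $e_a$ for $M<a\le n+k$. Hence row $j$ of $\Psi$ has at most one zero in each block and none in the positions $M+1,\dots,n+k$. If $z_j\le k$ blocks contain a zero, the row has at least $n+k-z_j$ non-zero entries. Therefore $\sum_j(k-z_j)\le s$.

For $j\le M-k$, each block with a zero contributes at least $1/(2k)$ to the squared norm of row $j$ of $W$. The upper left corner $W'$ of $W$ thus satisfies
\[
\norm{W'}_F^2\ge\frac{(M-k)k-s}{2k}\ge\frac n{16}.
\]
Its rank is at most $k$, so $\norm W^2\ge n/(16k)\ge n^2/(256s)$. Finally, $\Psi\Psi^*=I+WW^*$, and $W$ has rank at most $r=n-1$. Hence $\kappa(\Psi)=1+\norm W^2$.
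\end{proof}

\subsection{The distance from tightness}

At any fixed redundancy, duals with about $n^2$ entries of a typical frame stay away from tightness, uniformly in the dimension. The reason is that the supports of their rows must overlap, and near-orthogonality then removes a number of degrees of freedom of order $n^2/\rho$.

\begin{theorem}\label{thm:gauss}
There is an absolute constant $C$ with the following property. Let $\rho=m/n\ge2$ and $n\ge2^{12}\rho$, and let $\Phi\in\R^{n\times m}$ have independent standard normal entries. With probability at least $1-2e^{-n}$, every dual $\Psi$ of $\Phi$ with $\norm\Psi_0\le(1+2^{-12}/\rho)n^2$ satisfies
\[
\kappa(\Psi)\ge1+\rho^{-C\rho}.
\]
\end{theorem}

Call a set $\Omega$ of matrix positions a \emph{pattern} if it contains at least $n$ positions in every row, and let $\Omega_j$ be its set of columns in row $j$. Let $G_\Omega\in\R^{n\times m}$ have independent $N(0,1/n)$ entries on $\Omega$ and zeros elsewhere.

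\begin{lemma}\label{lem:smallball}
Let $\rho\ge2$ and $n\ge64\rho$, and put $h=\lfloor n/4\rfloor$ and $\ell=\lfloor n/(64\rho)\rfloor$. For every pattern $\Omega$ and every $\eta>0$, the matrix $G=G_\Omega$ satisfies
\[
\PP\bigl(\norm{GG^*-I}\le\eta\bigr)\le e^{n^2/2}(3\eta)^{h\ell}.
\]
\end{lemma}

\begin{proof}
We first find disjoint sets of rows $J_0$ and $J$, with $|J_0|=h$, and a set $T$ of columns such that
\begin{compactenum}[(a)]
\item $|\Omega_j\cap T|\ge n/2$ for every $j\in J_0$;
\item every element of $T$ lies in $\Omega_j$ for at least $\ell$ indices $j\in J$.
\end{compactenum}
Mark exactly $n$ positions of $\Omega$ in each row. Put each row into $J$ independently with probability $1/2$, and let $T$ be the set of columns with at least $\ell$ marks in the rows of $J$. By Chebyshev's inequality, a column with $g\ge4\ell$ marks lies outside $T$ with probability at most $4/g$. So every column contributes at most $4\ell$ to the expected number of marks outside $T$, and this number is at most $4\ell m\le n^2/16$. In expectation, at most $n/8$ rows have more than $n/2$ marks outside $T$, while $n/2$ rows lie outside $J$. Some outcome therefore admits a set $J_0$ as required.

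Let $X=G^{J_0}$, and let $g_j^*$ be row $j$ of $G$. If $\norm{GG^*-I}\le\eta$, then $\sum_{j\in J}\norm{Xg_j}^2\le n\eta^2$. Put
\[
f(S)=\log\det(I+\eta^{-2}X_S^*X_S).
\]
Integrating over the rows in $J$ gives
\begin{align*}
\PP\bigl(\norm{GG^*-I}\le\eta\bigr)
&\le e^{n^2/2}\,\E\exp\Bigl(-\frac n{2\eta^2}\sum_{j\in J}\norm{Xg_j}^2\Bigr)\\
&=e^{n^2/2}\,\E\exp\Bigl(-\frac12\sum_{j\in J}f(\Omega_j)\Bigr).
\end{align*}
The function $f$ is increasing and submodular, with $f(\emptyset)=0$, because its values are the logarithms of the principal minors of a matrix $\succeq I$. We argue as in Shearer's lemma \cite{CGFS}. Add the elements of $T$ one at a time, and let $f_i\ge0$ be the increment of $f$ at $i\in T$. By submodularity, $f(\Omega_j)\ge\sum_{i\in\Omega_j\cap T}f_i$. So (b) gives
\[
\sum_{j\in J}f(\Omega_j)\ge\ell f(T)\ge\ell\log\bigl(\eta^{-2h}\det(X_TX_T^*)\bigr).
\]

It remains to show that $\E\det(X_TX_T^*)^{-\ell/2}\le3^{h\ell}$. The determinant equals $\prod_{i=1}^hd_i^2$, where $d_i$ is the distance of the $i$th row of $X_T$ from the span of the earlier rows. Restricting to the coordinates in which that row is random can only decrease this distance. By (a), conditionally on the earlier rows, $nd_i^2$ is therefore at least a $\chi^2$ variable with $\nu\ge n/4$ degrees of freedom. Since
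\[
\E(\chi^2_\nu)^{-\ell}=\prod_{k=1}^{\ell}(\nu-2k)^{-1}\le(n/9)^{-\ell},
\]
the Cauchy--Schwarz inequality bounds the conditional expectation of $d_i^{-\ell}$ by $3^\ell$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Rescale $\Phi$ so that its entries have variance $1/n$. The standard Gaussian norm estimates \cite[Theorem~II.13]{DS} give $\E\norm\Phi\le1+\sqrt\rho$ and $\PP(\norm\Phi>3\sqrt\rho)\le e^{-m/2}\le e^{-n}$. Almost surely no $e_j$ lies in the span of $n-1$ frame vectors, so the support of every dual is a pattern.

Put $N=(1+2^{-12}/\rho)n^2$, $\delta=\rho^{-C\rho}$ and $\eta=25\rho\delta$. We take $C$ so large that $\eta\le1/2$. Fix a pattern $\Omega$ with $|\Omega|\le N$. Let $\mathcal A_\Omega$ be the event that $\norm\Phi\le3\sqrt\rho$ and $\Phi$ has a dual with support $\Omega$ and condition number at most $1+\delta$. Let $G=G_\Omega$ be independent of $\Phi$, and let $\gamma$ be its law. Let $\mathcal E$ be the event that $\norm{GG^*-I}\le\eta$ and the off-diagonal part of $G\Phi^*$ has Frobenius norm at most $\eta\sqrt n$. We estimate $\PP(\mathcal E)$ from both sides.

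Suppose that $\mathcal A_\Omega$ holds, with dual $\Psi$, and put $Y=\Psi/\norm\Psi$. Then $\norm{YY^*-I}\le\delta$, and $Y\Phi^*$ is diagonal. Let $\mathcal B$ be the set of matrices supported in $\Omega$ with norm at most $4\sqrt\rho$. Every $G\in Y+\delta\mathcal B$ satisfies
\[
\norm{GG^*-I}\le\delta+8\sqrt\rho\,\delta+16\rho\delta^2\le\eta,\qquad
\norm{(G-Y)\Phi^*}_F\le12\rho\delta\sqrt n\le\eta\sqrt n ,
\]
so $\mathcal E$ holds for it. The matrix $G_\Omega$ is a conditional expectation of a full Gaussian matrix. Hence $\E\norm{G_\Omega}\le2\sqrt\rho$ by Jensen's inequality, and $\gamma(\mathcal B)\ge1/2$. Using the symmetry of $\mathcal B$ and then scaling the Gaussian density, we get
\[
\gamma(Y+\delta\mathcal B)\ge e^{-n\norm Y_F^2/2}\,\gamma(\delta\mathcal B)\ge e^{-n^2/2}\,\delta^{|\Omega|}\gamma(\mathcal B).
\]
Consequently
\begin{equation}\label{eq:below}
\PP(\mathcal E)\ge\tfrac12e^{-n^2/2}\,\delta^N\,\PP(\mathcal A_\Omega).
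\end{equation}

Now fix $G$ with $\norm{GG^*-I}\le\eta$. The columns of $G\Phi^*$ are independent Gaussian vectors with covariance $GG^*/n\succeq I/(2n)$. So its $d=n^2-n$ off-diagonal entries have a joint density bounded by $(n/\pi)^{d/2}$. A ball of radius $\eta\sqrt n$ in $\R^d$ has volume at most $(2\pi e\,\eta^2n/d)^{d/2}$. As $d\ge n^2/2$, the conditional probability of $\mathcal E$ is at most $(4\eta)^d$. With Lemma~\ref{lem:smallball},
\begin{equation}\label{eq:above}
\PP(\mathcal E)\le(4\eta)^{n^2-n}\,e^{n^2/2}(3\eta)^{h\ell}.
\end{equation}

Since $N\le2n^2\le nm$, there are at most $(e\rho/2)^{2n^2}$ patterns with $|\Omega|\le N$. By \eqref{eq:below} and \eqref{eq:above}, there is an absolute constant $C_1$ with
\[
\sum_\Omega\P P(\mathcal A_\Omega)\le\rho^{C_1n^2}\,\delta^{\,n^2-n+h\ell-N}.
\]
We have $h\ell\ge2^{-10}n^2/\rho$, while $n$ and $N-n^2$ are both at most $2^{-12}n^2/\rho$. The exponent of $\delta$ is therefore at least $2^{-11}n^2/\rho$. For $C\ge2^{11}(C_1+2)$ the sum is at most $\rho^{-2n^2}\le e^{-n}$, and the theorem follows.
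\end{proof}

We can now say exactly when the optimal condition number stays bounded and when it approaches that of a tight frame.

\begin{corollary}\label{cor:final}
Let $n\to\infty$, with $m=m(n)\ge2n$ and $N=N(n)\ge n^2+n$.
\begin{compactenum}[(i)]
\item If $N=n^2+n+o(n)$, then $\cK(n,m,N)$ is bounded if and only if $\liminf m/n>2$.
\item If $N=n^2+o(n^2)$, then $\cK(n,m,N)\to1$ if and only if $m/n\to\infty$.
\end{compactenum}
\end{corollary}

\begin{proof}
Both conditions are sufficient by Theorem~\ref{thm:main}(i). If $m/n\to2$ along a subsequence and $N=n^2+n+o(n)$, then $\cK\to\infty$ along it by Theorem~\ref{thm:tree}. If $m/n$ is bounded along a subsequence and $N=n^2+o(n^2)$, then Theorem~\ref{thm:gauss} applies for large $n$ and keeps $\cK$ away from one.
\end{proof}

\begin{remark}\label{rem:open}
We have not determined the rates in Corollary~\ref{cor:final}. For $N=n^2+n$, fixed redundancy and large $n$, our bounds place $\cK$ between constant multiples of $\varepsilon^{-1}$ and $\varepsilon^{-2}$ when $\rho=2+\varepsilon\le3$. For large $\rho$ they place $\cK-1$ between $\rho^{-C\rho}$ and $O(\rho^{-1/2})$. We also do not know whether $n^2+O(n)$ entries suffice for a bounded condition number when $m=2n$. By Theorem~\ref{thm:critical} they do not when $m=2n-1$.
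\end{remark}

\end{document}
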